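# Learning Shields for Safe Reinforcement Learning: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield keeps the probability of a safety violation below a threshold $p$, whatever objective the agent pursues. A shield learned from finitely many samples must also exclude some safe policies, and so loses return. We determine the minimax trade-off between the number of samples and this loss $\epsilon$, for returns in $[0,1]$. Consider a safety abstraction with $N$ states, horizon $H$ and safety margin $\kappa$. The number of samples needed per state-action pair jumps at $\epsilon=1/2$: it is $\tilde\Theta(Hp/\kappa^2)$ just above this value and $\tilde\Theta(H(N+p/\kappa^2)/\epsilon^2)$ below it. Without a horizon bound, the jump is from polynomial to at least exponential. If the abstraction hides some of the environment's randomness, it is from finite to infinite. We also find the exact asymptotic learning curve. With branching factor $d$, geometric termination and $\rho dH$ samples per pair, the optimal loss tends to $2/(3+\sqrt{1+2\rho})$.

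## 1 Introduction

Reinforcement learning (RL) agents find good behavior by trial and error, and some errors are dangerous. A *shield* [2] limits the agent's choices so that a safety specification holds throughout learning. It needs neither the reward nor the full environment, only a *safety abstraction*: a smaller Markov decision process (MDP) that describes the safety-relevant dynamics.

Usually even this abstraction has to be estimated. Hamel-De le Court, Badings, Abate, Belardinelli and Fabiano [1] learn a robust MDP from samples and construct a shield for it that is sound with high confidence. Their undiscounted loss bound asks for roughly $NH^2/(\kappa\epsilon)^2$ samples per state-action pair, and their general bound on $H$ is exponential. They leave better learning techniques to future work. Their optimality results also assume *conditional determinism*, meaning that the abstraction sees all the randomness of the environment. This fails in one of their own benchmarks, where the abstraction omits a random buffer. It remains to find out how much data shielding requires, and how much is lost without this assumption.

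**Contributions: the price of an unknown model.** We answer both questions by giving optimal shields and lower bounds against all learners.

1. *A sharp threshold* (Theorem 3). We determine the minimax sample complexity up to logarithmic factors. The total number of samples is linear in $N$ for losses above $1/2$ and quadratic for losses below. Between these two sample sizes, the optimal loss stays at essentially $1/2$.
2. *The price of abstraction* (Theorems 1 and 3). Without conditional determinism, the optimal worst-case loss is exactly $1/2$, even when the abstraction is known.
3. *The exact learning curve* (Theorem 4). For large models we compute the limit of the minimax loss, with its constant.
4. *Unbounded horizons* (Theorem 5). Given only a minimum transition probability, polynomially many samples suffice above $1/2$, and exponentially many are necessary below it. For discounted returns, polynomially many suffice for every loss.

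The threshold has a simple explanation. Learning how much risk each action adds is cheap. Learning how often each situation occurs is expensive, and a shield needs this knowledge to move risk from one situation to another. Without it, the best a shield can do is to distribute risk by lottery.

**Related work.** Shields that track a risk budget were developed for known MDPs in [3] and for robust MDPs in [1], on which we build. ProSh [4] updates a budget with a learned cost critic and is optimal in deterministic environments. Sauté RL [8] enforces a fixed budget on every run. Heck et al. [5] prove that a safe shield which sees only the history and the proposed choices cannot in general leave all safe policies unchanged. Theorem 1 gives a positive counterpart: every safe policy can be left unchanged half of the time. Shields from estimated interval MDPs are also studied in [6, 7]. We know of no earlier minimax rate for the problem posed in [1].

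Minimax rates are known for computing one near-optimal policy of a constrained MDP with a given reward [9]. Reward-free RL [10], including its constrained version [11], must find a good policy for every reward. A shield only has to avoid excluding one, so lower bounds for reward-free RL do not apply to it.

Several of our tools are borrowed. The uniform lottery is the fair randomization of Bell and Cover [12], also known as the randomized Markov inequality [13]. Our estimators use total variance [14], leave-one-out analysis [15], monotone bonuses [16] and multiplicative perturbation bounds [18, 19]. Controlling uncertainty only in the direction of a value function appears in [17].

**Overview.** Sect. 2 defines the problem, Sect. 3 constructs the shields, and Sect. 4 states the minimax results. All proofs are in the appendices.

## 2 Preliminaries

A *safety abstraction* is an MDP with a set $X$ of $N$ states, a finite action set $A$, an initial state $x_0$ and a kernel $P$. It has a set $F$ of bad states that is *closed*, meaning that no transition leaves it. A safety LTL formula is brought into this form by taking the product with an automaton for its bad prefixes [1].

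We are also given a closed, possibly empty, set $G$ disjoint from $F$. States outside $F\cup G$ are *live*, and we assume that $x_0$ is live. We write $\mu f$ for the expectation of $f$ under $\mu$.

**Environments.** An *environment over $P$* is a countable MDP with a map $\alpha$ from its states to $X$. The initial state maps to $x_0$, and after action $a$ in state $s$, the image of the successor has law $P(\alpha(s),a)$. We write $x_t=\alpha(s_t)$. Policies may randomize and use the whole concrete history. Under any such policy, the abstract run is distributed as a run of $P$ under some policy. The environment is *conditionally deterministic* if every abstract history comes from at most one possible concrete history.

A *return* is a measurable function from runs to $[0,1]$, and $J(\pi)$ is its expectation under $\pi$. After rescaling, this covers the discounted and bounded total rewards of [1]. Let $\operatorname{risk}(\pi)$ be the probability of reaching $F$. A policy is *safe* if its risk is at most $p$. We always assume a *margin* $\kappa\in(0,p]$: some policy has risk at most $p-\kappa$.

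**Shields.** As in [1], a shield has a monitor that reads abstract states and auxiliary actions. It restricts the joint distribution of the next action and auxiliary action. A policy is *admitted* if it arises from an agent that obeys these restrictions, by forgetting the auxiliary actions. Our lower bounds use only one consequence of this definition:

> $(\ast)$ For a given shield, the admitted policies depend on the environment only through its states, its transition graph and $\alpha$.

A shield is *sound* if all admitted policies are safe. It is *$\epsilon$-optimal* if, for every return and every safe $\pi$, it admits some $\pi'$ with $J(\pi')\ge J(\pi)-\epsilon$.

**Learning a shield.** A learner knows $X,A,x_0,F,G,p$ and a class containing $P$. It may draw samples from any $P(x,a)$, choosing the pairs adaptively, and then outputs a shield.

**Definition 1 (Sample complexity).** A shield is *$\epsilon$-good for $P$* if it is sound and $\epsilon$-optimal in every conditionally deterministic environment over $P$. Let $n^*(\epsilon)$ be the least $n$ for which some learner, using at most $nN|A|$ samples, outputs an $\epsilon$-good shield with probability at least $3/4$ for every $P$ in the class. Define $n^*_{\rm all}(\epsilon)$ in the same way, with all environments over $P$.

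We study two classes of kernels with margin $\kappa$, which correspond to the parameters used in [1]:

- In $\mathcal C_H$, the expected time to reach $F\cup G$ is at most $H$, from every state and under every policy.
- In $\mathcal C_{p_{\min}}$, every nonzero transition probability is at least $p_{\min}$. Runs need not terminate.

The transition graph is unknown in both classes.

## 3 Probabilistic Shields from Risk Certificates

We estimate the risk added by each action separately from the transition probabilities. This section shows what each kind of knowledge provides.

### 3.1 Risk Certificates

**Definition 2 (Certificate).** A *certificate* consists of functions $\beta\colon X\to[0,1]$ and $c\colon X\times A\to[0,1]$ such that $\beta=1$ on $F$, $c=0$ on $(F\cup G)\times A$, and
$$\min_a c(x,a)=0,\qquad P(x,a)\beta\le\beta(x)+c(x,a)\qquad\text{for all }x,a.$$
We call $c(x,a)$ the *charge* of $a$, and call $a$ *free* if its charge is zero. Let $C=\sum_t c(x_t,a_t)$. The certificate is *$\Delta$-accurate* if every safe policy satisfies
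$$\beta(x_0)+\mathbb E^\pi[C]\le\operatorname{risk}(\pi)+\Delta .$$

In this section we fix a $\Delta$-accurate certificate with $\Delta\le\kappa/2$ and set $w_0=p-\beta(x_0)$. Then
$$w_0\ge\kappa-\Delta,\qquad \mathbb E^\pi[C]\le w_0+\Delta\quad\text{for every safe }\pi. \tag{1}$$

### 3.2 A Shield without a Model

**Definition 3 (Lottery shield).** Before the run, draw $W$ uniformly from $[0,2w_0]$. Allow an action exactly when the total charge, including that action, is at most $W$.

Formally, $W$ is the first auxiliary action, and the shield requires its distribution to be uniform. The shield never blocks, since a free action always exists.

**Theorem 1 (Soundness and half-optimality).** *In every environment, the lottery shield is sound and $(1/2+\Delta/\kappa)$-optimal. More precisely, if a policy $\pi$ is run and its disallowed actions are replaced by free ones, then a replacement ever occurs with probability at most $\mathbb E^\pi[C]/(2w_0)$.*

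For a known $P$ we can take $\Delta=0$. A policy that uses a fraction $r$ of the available margin $w_0$ is then disturbed with probability at most $r/2$.

### 3.3 A Shield with an Approximate Model

Suppose we also have compact convex sets $\mathcal P(x,a)$ of distributions with $P(x,a)\in\mathcal P(x,a)$. The following variant of the shield of [1] uses these sets only to move credit between successors.

**Definition 4 (Credit shield).** The monitor stores a credit $w\ge0$, initially $w_0$. In state $x$, the agent chooses a distribution over pairs $(a,v)$, where $v\colon X\to[0,\infty)$, subject to
$$\mathbb E\Big[c(x,a)+\max_{\mu\in\mathcal P(x,a)}\mu v\Big]\le w .$$
On moving to $x'$, the credit becomes $v(x')$.

An *adversary* chooses a distribution $\mu_t\in\mathcal P(x_t,a_t)$ after each abstract history and action. Define
$$L_t=\prod_{i<t}\frac{\mu_i(x_{i+1})}{P(x_{i+1}\mid x_i,a_i)},\qquad L^*=\max\{L_t: t<T,\ x_t\text{ live}\},\qquad D_T=\sup\mathbb E_P\Big[1-\frac1{L^*}\Big].$$
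The supremum ranges over policies of the abstraction and adversaries, and the run is generated by the true kernel $P$. Let $\mathsf h^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$.

**Theorem 2 (Price of model uncertainty).** *The credit shield is sound in every environment. In a conditionally deterministic environment, every safe $\pi$ and every $T\ge1$ have an admitted policy $\pi'$ with the following property. The two runs can be coupled so that, except with probability $\Delta/\kappa+D_T$, they agree for $T$ steps, and agree forever if $x_T$ is not live.*

*If $\mathsf h^2(\mu,P(x,a))\le\chi$ for all $x,a$ and $\mu\in\mathcal P(x,a)$, then*
$$D_T\le\min\{1/2,\ 4\sqrt{T\chi}\}.$$

The term $D_T$ does not involve $\kappa$. The usual way to repair a policy is to mix it with a strictly safe one, which divides the model error by $\kappa$. We instead abandon the policy only on runs that an adversary could make more likely than they are.

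## 4 Shielding Unknown MDPs at the Minimax Rate

The notation $\tilde O$ and $\tilde\Theta$ hides logarithmic factors and constants that depend on the parameter $\zeta$ below. The upper bounds in Lemma 1 and Theorems 3 and 5 hold with probability $1-\delta$ at a cost logarithmic in $1/\delta$.

**Lemma 1 (Learning a certificate).** *For $0<\Delta\le p$, a $\Delta$-accurate certificate can be learned from*

1. *$\tilde O(Hp/\Delta^2)$ samples per pair in $\mathcal C_H$;*
2. *$\tilde O(N^2p^2/(p_{\min}\Delta^2))$ samples per pair in $\mathcal C_{p_{\min}}$.*

*Every kernel has a $0$-accurate certificate.*

**Theorem 3 (Threshold at one half).** *Fix $\zeta\in(0,1/4]$. Let $p\le1/10$ and $|A|\ge2$, and let $N$ and $H$ exceed a constant depending on $\zeta$. In the class $\mathcal C_H$:*

1. *If $1/2+\zeta\le\epsilon\le3/4$, then both $n^*(\epsilon)$ and $n^*_{\rm all}(\epsilon)$ are $\tilde\Theta(Hp/\kappa^2)$.*
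2. *If $0<\epsilon\le1/2-\zeta$, then*
$$n^*(\epsilon)=\tilde\Theta\Big(\frac H{\epsilon^2}\Big(N+\frac p{\kappa^2}\Big)\Big),\qquad n^*_{\rm all}(\epsilon)=\infty .$$

*The last statement holds even if the learner is given $P$.*

The costs $N$ and $p/\kappa^2$ add, whereas $N$ and $1/\kappa^2$ multiply in the bound of [1]. The dependence on $H$ is also linear instead of quadratic.

We next describe exactly how the loss leaves the plateau at $1/2$. Consider the kernels in $\mathcal C_{p_{\min}}$ in which every pair has at most $d$ successors and every live pair enters $F\cup G$ with probability at least $1/H$. Let $\epsilon^*(n)$ be the infimum of the losses achievable on this class, in the sense of Definition 1, by learners that draw $n$ samples from each pair.

Put $\Lambda=\log(N|A|H)$. We let $d\to\infty$ with $|A|\ge2$ and
$$\Lambda\ll\min(d,H),\qquad d\ll N,\qquad \frac{\Lambda}{dH}\ll p_{\min}\ll\frac1{d+H}, \tag{2}$$
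where $\ll$ means that the ratio tends to zero. One example is $H=d$, $N=d^2$, $|A|=2$ and $p_{\min}=d^{-3/2}$.

**Theorem 4 (Exact learning curve).** *Fix $\rho>0$ and let $\nu=(1+\sqrt{1+2\rho})/2$. Fix $0<\kappa\le p$ with $p+\nu\kappa<1$. If (2) holds and $n/(dH)\to\rho$, then*
$$\epsilon^*(n)\longrightarrow\frac1{1+\nu}=\frac{2}{3+\sqrt{1+2\rho}} .$$

The curve starts at $1/2$ and decays like $\sqrt{2/\rho}$. It is attained by the credit shield with chi-square uncertainty sets. The lower bound uses only two fixed MDPs. Hence guarding against a time-varying adversary, as robust shields do, costs nothing in the minimax limit.

**Theorem 5 (Unbounded horizons).** *Fix $\zeta\in(0,1/4]$ and $p\le1/10$. In the class $\mathcal C_{p_{\min}}$:*

1. *$n^*_{\rm all}(1/2+\zeta)=\tilde O(N^2p^2/(p_{\min}\kappa^2))$.*
2. *There is $c_0=c_0(\zeta,p,\kappa)>0$ such that $n^*(1/2-\zeta)\ge p_{\min}^{-c_0N}$ whenever $|A|=2$, $N\ge1/c_0$ and $p_{\min}\le c_0$.*
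3. *If returns are restricted to the form $(1-\gamma)\sum_t\gamma^tR(s_t,a_t)$ with $0\le R\le1$, then for every $\epsilon\in(0,1)$,*
$$n^*(\epsilon)=\tilde O\Big(\frac1{\epsilon^2}\Big(\frac{N^2p^2}{p_{\min}\kappa^2}+\frac N{1-\gamma}\Big)\Big).$$

None of these bounds depends on the size of the concrete environment.

## 5 Conclusion

We determined the sample complexity of sound shielding and its limiting learning curve. An estimate of the risk of each action suffices for loss $1/2$. In the worst case, any improvement requires both a number of samples quadratic in $N$ and a restriction such as conditional determinism.

As in [1], optimality concerns the policies a shield admits, and we do not analyze how fast an agent finds them. Our lower bounds use the formula $\mathbf G\neg\mathsf{bad}$ and rewards that depend on concrete states outside the abstraction. Restricted rewards, or samples shared across the states of a large automaton, may allow better rates.

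## A Proofs for Shields from Risk Certificates

### A.1 Soundness and Theorem 1

Under the credit shield, the certificate inequality and $P(x,a)\in\mathcal P(x,a)$ give
$$\mathbb E[\beta(x_{t+1})+w_{t+1}\mid\text{past}]\le\beta(x_t)+\mathbb E[c(x_t,a_t)+P(x_t,a_t)v_t\mid\text{past}]\le\beta(x_t)+w_t .$$
This nonnegative supermartingale starts at $p$ and is at least $1$ on $F$. Hence $\Pr(x_t\in F)\le p$ for all $t$. Since $F$ is closed, the shield is sound. It never blocks, because a free action with $v\equiv w$ is always allowed.

An agent that obeys the lottery shield also obeys the credit shield in which $\mathcal P(x,a)$ contains all distributions. To see this, let $v$ be the constant function equal to $W$ minus the charges so far, including the current one. The first step is allowed because $\mathbb EW=w_0$, and later steps satisfy $c+v=w$. Thus the lottery shield is sound.

Now couple the corrected run of $\pi$ with an unshielded run that is independent of $W$. They agree unless $C>W$, and
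$$\Pr(C>W)=\mathbb E^\pi\min\{1,C/(2w_0)\}\le\mathbb E^\pi[C]/(2w_0).$$
For safe $\pi$, (1) bounds this by $1/2+\Delta/(2(\kappa-\Delta))\le1/2+\Delta/\kappa$. ∎

### A.2 Proof of Theorem 2

Soundness was shown above. By conditional determinism, we can view $\pi$ as a policy on abstract histories, and concrete runs agree whenever their abstract runs do.

*Stopping plans.* A *plan* $g$ assigns a number in $[0,1]$ to each history of length less than $T$, and is nonincreasing along extensions. The policy $\pi_g$ first draws a uniform $V\in(0,1)$. It follows $\pi$ while $t<T$ and $V\le g(h_t)$. Afterwards it still samples from $\pi$, but replaces every charged action by a free one.

Let $Q(h)$ be the probability of history $h$ under $\pi$ and a given adversary. Let $\bar c(h)$ be the expected charge of $\pi$ at $h$. The expected total charge of $\pi_g$ against this adversary is
$$\Phi(g,Q)=\sum_{|h|<T}Q(h)\,g(h)\,\bar c(h).$$
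The set $\mathcal Q$ of these laws $Q$ is compact. It is also convex, because the conditional transition laws of a mixture are convex combinations of members of $\mathcal P(x,a)$. Let $\mathcal G$ be the compact convex set of plans with $\mathbb E^\pi_P[1-g(h_{T-1})]\le D_T$.

*One adversary at a time.* Write $P^\pi(h)$ for the true probability of $h$. Given $Q\in\mathcal Q$, let $g(h)$ be the minimum of $P^\pi(h')/Q(h')$ over the prefixes $h'$ of $h$ that end in a live state and have $Q(h')>0$. The initial history gives $g\le1$. Under $P$ we have $g(h_{T-1})=1/L^*$, so $g\in\mathcal G$.

Charges occur only in live states, where $Q(h)g(h)\le P^\pi(h)$. Therefore $\Phi(g,Q)\le\mathbb E^\pi[C]\le w_0+\Delta$.

*All adversaries at once.* Since $\Phi$ is bilinear, the minimax theorem gives a single $g\in\mathcal G$ with $\Phi(g,Q)\le w_0+\Delta$ for all $Q$. Multiply $g$ by $w_0/(w_0+\Delta)$, which is at least $1-\Delta/\kappa$ by (1). The resulting policy has expected charge at most $w_0$ against every adversary.

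Under $P$, this policy follows $\pi$ for $T$ steps except with probability $\Delta/\kappa+D_T$. If $x_T$ is not live, all later actions are free and it follows $\pi$ forever.

*Admission.* Average out $V$ conditionally on the history to obtain an equivalent policy $\pi'$. Let $U(h)$ be its worst-case expected future charge. This is finite, as it vanishes from time $T$ on. Backward induction gives
$$U(h)=\sum_a\pi'(a\mid h)\Big[c(x,a)+\max_{\mu\in\mathcal P(x,a)}\mu\, U(ha\,\cdot)\Big],$$
where $x$ is the last state of $h$. Since $U(x_0)\le w_0$, playing $\pi'$ with $v=U(ha\,\cdot)$ obeys the shield.

*Bounds on $D_T$.* Fix a policy and an adversary. For $0<s<1$, the event $B_s=\{1/L^*<s\}$ is, up to a $P^\pi$-null set, a disjoint union of cylinders with $P^\pi(h)\le sQ(h)$. Taking $B_s$ to be this union, we have $P^\pi(B_s)\le sQ(B_s)\le s$. Hence
$$\mathbb E_P[1-1/L^*]=\int_0^1P^\pi(B_s)\,ds\le1/2 .$$
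Each step has Hellinger affinity at least $1-\chi/2$. Thus $\mathsf h^2(P^\pi,Q)\le2-2(1-\chi/2)^T\le T\chi$, and data processing gives
$$\sqrt{T\chi}\ge\sqrt{Q(B_s)}-\sqrt{P^\pi(B_s)}\ge(s^{-1/2}-1)\sqrt{P^\pi(B_s)}\ge\tfrac{1-s}2\sqrt{P^\pi(B_s)} .$$
Integrating $\min\{1,4T\chi/(1-s)^2\}$ yields $D_T\le4\sqrt{T\chi}$. ∎

## B Upper Bounds for Unknown MDPs

Throughout, $\hat P$ is the empirical kernel from $n$ independent samples per pair.

### B.1 Proof of Lemma 1 for $\mathcal C_H$

*Construction.* Set $\lambda=\Delta/(8p)\le1/8$ and $b=\Delta/(8H)$. For $f\in[0,1]^X$, let
$$\Psi_{x,a}f=\hat P(x,a)f+\lambda\operatorname{Var}_{\hat P(x,a)}f .$$
For any $\mu$ and $\lambda'\in[0,1/2]$, the map $f\mapsto\mu f+\lambda'\operatorname{Var}_\mu f$ has partial derivatives $\mu(x')(1+2\lambda'(f(x')-\mu f))$. These are nonnegative and sum to one. The map is therefore monotone and $1$-Lipschitz in the supremum norm.

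Let $\mathcal Tf$ equal $1$ on $F$, $0$ on $G$, and $\min_a\min\{1,\Psi_{x,a}f+b\}$ at live $x$. Let $\beta$ be the least fixed point of $\mathcal T$. At live states, set
$$c(x,a)=\min\{1,\Psi_{x,a}\beta+b\}-\beta(x),$$
and set $c=0$ elsewhere.

*Concentration for a fixed function.* Fix a live pair, write $\mu=P(x,a)$, and let $f$ be independent of its samples. Write $V=\operatorname{Var}_\mu f$ and let $\ell\le1$. By Bernstein's inequality, with probability at least $1-4e^{-n\ell}$, the empirical means of $f$ and $(f-\mu f)^2$ are both within $\sqrt{2V\ell}+\ell$ of their expectations.

The empirical variance then lies in $[V/2-5\ell,\ 3V/2+2\ell]$. Using $\sqrt{2V\ell}\le\lambda V/2+\ell/\lambda$ and choosing $\ell=\lambda b/6$, we obtain
$$-b/2\le\Psi_{x,a}f-\mu f\le2\lambda V+b/2 . \tag{3}$$

*Removing the dependence.* Let $\beta^{x,u}$ be the least fixed point of the operator obtained from $\mathcal T$ by fixing coordinate $x$ at $u\in[0,1]$. It is independent of the samples at $x$. Iterating from zero shows that it is $1$-Lipschitz in $u$.

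For $u=\beta(x)$ it equals $\beta$. Indeed, $\beta$ is a fixed point of the modified operator, so $\beta^{x,u}\le\beta$. Monotonicity then gives $\mathcal T\beta^{x,u}\le\beta^{x,u}$, so $\beta\le\beta^{x,u}$.

Apply (3) to $\beta^{x,u}$ for all live pairs and all $u$ in a grid of mesh $b/4$. A union bound requires only
$$n=O\Big(\frac{Hp}{\Delta^2}\log\frac{N|A|H}{\Delta\delta}\Big).$$
By the Lipschitz bounds, (3) then holds for $f=\beta$ with $b$ in place of $b/2$. Consequently the error $e(x,a)=\beta(x)+c(x,a)-P(x,a)\beta$ satisfies
$$0\le e(x,a)\le2\lambda\operatorname{Var}_{P(x,a)}\beta+2b \tag{4}$$
at live pairs. It vanishes on the closed sets $F$ and $G$. Hence $(\beta,c)$ is a certificate.

*Accuracy.* Fix a safe policy, let $\tau$ be the hitting time of $F\cup G$, and put $\mathcal E=\mathbb E\sum_{t<\tau}e(x_t,a_t)$. All sums below are integrable because $\mathbb E\tau\le H$. Telescoping $\beta$ gives
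$$\beta(x_0)+\mathbb EC=\operatorname{risk}(\pi)+\mathcal E .$$
We also have $\beta(x)^2-(P(x,a)\beta)^2\le2e(x,a)$. Telescoping $\beta^2$ therefore gives
$$\mathbb E\sum_{t<\tau}\operatorname{Var}_{P(x_t,a_t)}\beta\le\operatorname{risk}(\pi)+2\mathcal E .$$
By (4), $\mathcal E\le2\lambda(p+2\mathcal E)+2bH$. It follows that $\mathcal E\le4\lambda p+4bH=\Delta$. ∎

### B.2 Proof of Lemma 1 for $\mathcal C_{p_{\min}}$

Let $\eta=\Delta/(8Np)$. By Chernoff's bound, $\tilde O(1/(p_{\min}\eta^2))$ samples make every entry of $\hat P$ lie within a factor $e^{\eta/2}$ of $P$. Let $\mathcal I(x,a)$ consist of the distributions within this factor of $\hat P(x,a)$. It contains $P(x,a)$, and its members are within a factor $e^\eta$ of $P(x,a)$.

Let $\beta$ be the least nonnegative solution of $\beta=1$ on $F$ and $\beta(x)=\min_a\max_{\mu\in\mathcal I(x,a)}\mu\beta$ elsewhere. For every pair, choose a maximizer $\bar P(x,a)$ and set $c(x,a)=\bar P(x,a)\beta-\beta(x)$. This is a certificate.

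Fix a policy and $\lambda\in(0,1)$. Its discounted occupation measure under $P$ is
$$\psi(x,a)=(1-\lambda)\sum_t\lambda^t\Pr(x_t=x,a_t=a).$$
Some stationary randomized policy has the same occupation measure [20, Sect. 6.9]. Let $\bar\psi$ be the occupation measure of that stationary policy under $\bar P$.

The state marginals of $\psi$ and $\bar\psi$ are the stationary laws of the two chains restarted at $x_0$ with probability $1-\lambda$. These chains are irreducible on the same reachable set, and their entries differ by a factor of at most $e^\eta$. By the Markov chain tree theorem, stationary probabilities are ratios of sums of products of at most $N$ entries. Hence $\psi$ and $\bar\psi$ differ by a factor of at most $e^{2N\eta}$ [18].

The flow equation under $\bar P$ reads $\bar\psi\beta=(1-\lambda)\beta(x_0)+\lambda\bar\psi(\beta+c)$. Therefore
$$\beta(x_0)+\tfrac\lambda{1-\lambda}\psi c\le e^{2N\eta}\Big(\beta(x_0)+\tfrac\lambda{1-\lambda}\bar\psi c\Big)=e^{2N\eta}\bar\psi\beta\le e^{4N\eta}\psi\beta .$$

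Almost every run eventually stays in an end component [21, Ch. 10]. Such a component is either contained in $F$ or disjoint from it. In the second case $\beta$ vanishes on it, by iteration from zero, because all members of $\mathcal I(x,a)$ have the true support. Thus $\mathbb E\beta(x_t)\to\operatorname{risk}(\pi)$. Letting $\lambda\uparrow1$ gives, for safe $\pi$,
$$\beta(x_0)+\mathbb EC\le e^{4N\eta}\operatorname{risk}(\pi)\le\operatorname{risk}(\pi)+\Delta .$$
The same argument with $\mathcal I(x,a)=\{P(x,a)\}$ and $\eta=0$ gives a $0$-accurate certificate for any kernel. ∎

### B.3 Upper Bounds in Theorems 3 and 5

For loss $1/2+\zeta$, use Lemma 1 with $\Delta=\zeta\kappa$ and apply Theorem 1.

For smaller losses, take $\Delta=\epsilon\kappa/4$ and choose $T$ as follows.

- In $\mathcal C_H$, let $T=\lceil2H\rceil\lceil\log_2(4/\epsilon)\rceil$. Repeated use of Markov's inequality shows that $x_T$ is live with probability at most $\epsilon/4$.
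- For discounted returns, let $T=\lceil\log(4/\epsilon)/(1-\gamma)\rceil$. The return after time $T$ is at most $\epsilon/4$.

Put $\chi=\epsilon^2/(64T)$ and $\mathcal P(x,a)=\{\mu:\mathsf h^2(\mu,\hat P(x,a))\le\chi/4\}$. Since $\mathsf h^2\le\mathrm{KL}$, the method of types [23, Sect. 2.1] shows that this set misses $P(x,a)$ with probability at most $(n+1)^Ne^{-n\chi/4}$. So $n=\tilde O(NT/\epsilon^2)$ suffices for all pairs.

By the triangle inequality for $\mathsf h$, Theorem 2 applies with this $\chi$. The loss is at most $\epsilon/4+\epsilon/2+\epsilon/4$. ∎

### B.4 Upper Bound in Theorem 4

The class is contained in $\mathcal C_H$, and $\Lambda\ll d$. By Appendix B.1, the samples therefore yield a $\Delta$-accurate certificate with probability at least $7/8$, for any fixed small $\Delta>0$ and large $d$.

We claim that with probability $1-o(1)$, uniformly over pairs and over the true successors,
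$$\max_{x'}|\hat P/P-1|=o(1),\qquad\sum_{x'}(\hat P-P)^2/P\le(1+o(1))\,d/n . \tag{5}$$
The first bound follows from Chernoff's inequality and $np_{\min}\gg\Lambda$.

For the second, let $Y$ be the supremum of $\sum_{j\le n}f(X_j)$ over all $f$ with mean zero and variance at most one, where the $X_j$ are the samples. The sum in (5) equals $(Y/n)^2$, and $\mathbb EY\le\sqrt{nd}$. Each such $f$ is bounded by $B=p_{\min}^{-1/2}$ on the support. Bousquet's inequality [22] states that, with probability at least $1-e^{-z}$,
$$Y\le\mathbb EY+\sqrt{2z(n+2B\,\mathbb EY)}+Bz/3 .$$
Take $z=2\Lambda$. Since $B\ll\sqrt{n/\Lambda}$ and $\Lambda\ll d$, the last two terms are $o(\sqrt{nd})$. A union bound proves (5).

Let $\mathcal P(x,a)$ consist of the distributions $\mu$ on the support of $\hat P(x,a)$ with
$$\max|\mu/\hat P-1|\le\zeta_d,\qquad\sum(\mu-\hat P)^2/\hat P\le(1+\zeta_d)\,d/n .$$
Here $\zeta_d\to0$ slowly enough that (5) implies $P(x,a)\in\mathcal P(x,a)$. For $\mu$ in this set, $r=\mu/P-1$ has mean zero under $P(x,a)$ and satisfies $\|r\|_\infty=o(1)$. The triangle inequality gives $\mathbb E_Pr^2\le(4+o(1))d/n$.

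For fixed $s>1$, Taylor expansion at a live pair yields
$$\mathbb E_P\big[(1+r)^s\mathbf 1\{x'\text{ live}\}\big]\le1+\frac{2s(s-1)/\rho-1+o(1)}H . \tag{6}$$
Since $2\nu(\nu-1)=\rho$, the right side is eventually below $1$ whenever $1<s<\nu$. Then $L_t^s\mathbf 1\{x_t\text{ live}\}$ is a supermartingale, and Ville's inequality gives $\Pr(1/L^*<y)\le y^s$. Hence $D_T\le1/(1+s)$ for all $T$.

Apply Theorem 2 with $T$ arbitrarily large. This gives $\limsup\epsilon^*(n)\le\Delta/\kappa+1/(1+s)$. Now let $\Delta\downarrow0$ and $s\uparrow\nu$. ∎

## C Lower Bounds for Unknown MDPs

Unless stated otherwise, we use the environment whose states are the abstract histories. It is conditionally deterministic. Given a deterministic *target* policy, the return is $1$ if the agent follows the target until termination, and $0$ otherwise.

Suppose one shield is $\epsilon$-good for two kernels $P,P'$ with the same support, and the target is safe under $P$. By $(\ast)$:

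> $(\ast\ast)$ Some policy is safe under $P'$ and follows the target under $P$ with probability at least $1-\epsilon$.

We show that few samples force a shield to be good for two kernels that contradict $(\ast\ast)$.

### C.1 Reversing the Unknown Parameters

**Lemma C.1.** *Let $P_\sigma$, for $\sigma\in\{\pm1\}^I$, be kernels in which each transition probability depends on at most one coordinate of $\sigma$. Suppose $\mathrm{KL}(P_\sigma(x,a)\|P_0(x,a))\le\iota$ for a reference kernel $P_0$ and all $\sigma,x,a$. Suppose a learner uses at most $n_{\rm tot}$ samples and outputs an $\epsilon$-good shield with probability at least $3/4$ on every $P_\sigma$.*

*Then some shield is $\epsilon$-good for two kernels $P_\sigma,P_{\sigma'}$, where $\sigma$ and $\sigma'$ agree on at most a fraction*
$$\phi=3\sqrt{2n_{\rm tot}\,\iota/|I|}$$
*of the coordinates.*

*Proof.* Draw $\sigma$ uniformly, and include the learner's randomness in the data. The likelihood factorizes over coordinates, even with adaptive sampling. The posterior is therefore a product distribution. Denote its means by $m_i$.

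By the chain rule, the mutual information between $\sigma$ and the data is at most $n_{\rm tot}\iota$. Pinsker's inequality then gives $\mathbb E\sum_im_i^2\le2n_{\rm tot}\iota$.

Given the data, draw $\sigma'$ from the posterior, coupling each $\sigma_i'$ maximally with $-\sigma_i$, independently over $i$. Then $\sigma_i'=\sigma_i$ with conditional probability $|m_i|$. The expected fraction of agreements is at most $\phi/3$, so the fraction is at most $\phi$ with probability at least $2/3$.

Both $\sigma$ and $\sigma'$ have the same joint law with the data. The output is thus good for both with probability at least $1/2$. The two events intersect. ∎

### C.2 The Cost of Learning Charges

We prove $n^*(\epsilon)=\Omega(Hp/(\kappa\epsilon)^2)$ for $\epsilon\le3/4$. Let $\Delta=5\kappa\epsilon$, so that $p+\Delta\le1/2$. Group the actions into pairs $(b,\pm1)$, where $1\le b\le\lfloor|A|/2\rfloor$. A leftover action duplicates another.

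The states are $x_0$, a good and a bad terminal state, and $N-3$ inner states. At $x_0$, one action moves to a uniform inner state. Every other action ends the run, in the bad state with probability $p-\kappa$.

At inner state $i$, action $(b,s)$ ends the run with probability $1/(H-1)$, and otherwise moves to a uniform inner state. If the run ends, it ends in the bad state with probability $p+\Delta(1-s\sigma_{i,b})$.

These kernels belong to $\mathcal C_H$. With $\sigma=0$ as the reference, bounding KL by the chi-square divergence gives $\iota=2\Delta^2/((H-1)p)$.

Suppose Lemma C.1 gives $\phi\le1/8$. Choose $b$ such that $\sigma_{i,b}=\sigma'_{i,b}$ for at most a fraction $1/8$ of the states $i$. The target enters the inner states and always plays $(b,\sigma_{i,b})$. Its risk under $P_\sigma$ is $p$.

The law of a run before its last transition does not depend on $\sigma$, and the last inner state is uniform. Hence, under $P_{\sigma'}$, the policy in $(\ast\ast)$ enters with probability at least $1-\epsilon$. With probability at least $1/4-1/8$, it ends the run with an action of conditional risk $p+2\Delta$. Its risk is at least $p-\kappa\epsilon+\Delta/4>p$, a contradiction.

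Thus $n_{\rm tot}=\Omega(|I|/\iota)$ with $|I|=\Omega(N|A|)$, as required. ∎

### C.3 A Payment Game

The remaining lower bounds share one construction. Live states are pairs $(y,j)$, with a *signal* $y$ and a counter $j\in\{0,\dots,m+1\}$, initially zero. Each action either *waits* or *pays*. Paying increments the counter, up to $m+1$.

After every action the run ends with probability $1/H$. If it ends with updated counter $j$, it enters the bad state with probability $p-\kappa+\sum_{l<j}\xi_l$, and the good state otherwise. The numbers $\xi_0,\dots,\xi_m$ are the *prices*. If the run continues, the next signal is drawn from a kernel $K(\cdot\mid x,a)$ of full support. Never paying gives margin $\kappa$. We pad the state space with unreachable states that terminate immediately.

The target pays at stopping times $0=\tau_0<\tau_1<\dots<\tau_m$ and waits otherwise. We set $\tau_j=\infty$ if the run ends first.

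**Lemma C.2.** *Let $K,K'$ be signal kernels and $u,q,\bar q\in(0,1)$. Suppose that on runs of the target:*

1. *whenever $\tau_j<\infty$, the likelihood ratio of $K'$ to $K$ over the first $\tau_j$ steps is at least $u^{-j}$;*
2. *under $K$, given any history at time $\tau_j<\infty$ with $j<m$, the probability that $\tau_{j+1}<\infty$ lies in $[q,\bar q]$.*

*Put $\omega_j=1-q$ for $j<m$ and $\omega_m=1$, and set*
$$Z=\sum_{j=0}^m\omega_j(u\bar q)^j,\qquad Z'=\sum_{j=0}^m\omega_ju^j,\qquad\xi_j=\frac{\kappa\,\omega_ju^j}Z .$$
*Assume $p-\kappa+\kappa Z'/Z<1$, so that the game is well defined. Then the target is safe under $K$. Any policy that is safe under a signal kernel $K''$ follows the target under $K$ with probability at most $Z+Z'\vartheta$. Here $\vartheta$ is the total variation distance between the target's runs under $K'$ and $K''$.*

*Proof.* The target's risk under $K$ is at most $p-\kappa+\sum_j\xi_j\bar q^j=p$.

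For another policy, let $E_j$ be the event that $\tau_j<\infty$ and all actions up to and including time $\tau_j$ agree with the target. On $E_j$, at least $j+1$ payments are made. Safety under $K''$ therefore implies
$$\sum_j\omega_ju^j\Pr\nolimits_{K''}(E_j)\le Z .$$
The probability of $E_j$ is the expectation, over the target's run, of a $[0,1]$-valued function that does not depend on the kernel. This function is $\mathbf 1\{\tau_j<\infty\}$ times the product of the policy's probabilities of the prescribed actions. Thus $\Pr_{K'}(E_j)\le\Pr_{K''}(E_j)+\vartheta$. Condition 1 gives $\Pr_K(E_j)\le u^j\Pr_{K'}(E_j)$.

By condition 2, the probability under $K$ of following the target to the end, with last payment at $\tau_j$, is at most $\omega_j\Pr_K(E_j)$. Summing over $j$ proves the claim. ∎

If $q=\bar q=u^\nu$, then letting first $m\to\infty$ and then $u\uparrow1$ gives
$$Z\to\lim_{u\uparrow1}\frac{1-u^\nu}{1-u^{\nu+1}}=\frac\nu{\nu+1},\qquad Z'\to\lim_{u\uparrow1}\frac{1-u^\nu}{1-u}=\nu . \tag{7}$$

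### C.4 The Remaining Lower Bounds in Theorems 3 and 5

*A hidden coin.* Let the signals be pairs $(i,s)\in\{1,\dots,M\}\times\{\pm1\}$, with $M$ as large as $N$ allows. For fixed $m$ we have $M=\Omega(N)$. Group the actions into blocks $b$, each with one waiting and one paying action. A leftover action duplicates another. Let $\eta=\theta/\sqrt H\le1/2$, where $\theta$ is chosen below, and set
$$K_\sigma\big((i,s)\mid y,b\big)=\frac{1-\eta\,s\,\sigma_{y,b,i}}{2M}.$$
Lemma C.1 applies with $\iota=\eta^2$ and $|I|=\Omega(N^2|A|)$. Choose a block $b$ on which $\sigma$ and $\sigma'$ agree in at most a fraction $\phi$ of the coordinates. The target uses only this block.

Give each transition from $y$ to $(i,s)$ the sign $s\sigma_{y,b,i}$. The sum of these signs is a random walk with drift $-\eta$ under $K=K_\sigma$ and drift $\eta$ under $K'=K_{-\sigma}$. Fix $\ell>0$, let $k=\lceil\ell\sqrt H\rceil$, and let $\tau_j$ be the first time the walk reaches $jk$. Condition 1 of Lemma C.2 holds with
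$$u=\Big(\frac{1-\eta}{1+\eta}\Big)^k .$$
Let $e^{-z}$ be the probability under $K$ of rising one level before termination. Conditioning on the first step gives $\cosh z-\eta\sinh z=(1-1/H)^{-1}$. Condition 2 holds with $q=\bar q=e^{-kz}$. Neither $u$ nor $q$ depends on $\sigma$, so the prices are the same throughout the family. As $H\to\infty$, uniformly for bounded $\theta$,
$$u\to e^{-2\ell\theta},\qquad q\to e^{-\ell(\theta+\sqrt{\theta^2+2})}. \tag{8}$$

Take $K''=K_{\sigma'}$. At a signal $y$ where a fraction $\phi_y$ of the coordinates agree, the KL divergence from $K'$ to $K''$ is $\phi_y\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2\phi_y$. After the first step, each signal has conditional probability at most twice the uniform one. The chain rule bounds the divergence between the runs by $3\eta^2(1+2H\phi)$. By Pinsker's inequality,
$$\vartheta\le2\theta\sqrt{1/H+\phi}. \tag{9}$$

*Losses up to $1/2-\zeta$.* The limits in (8) satisfy $q=u^\nu$ with $\nu=(1+\sqrt{1+2/\theta^2})/2$, which tends to $1$ as $\theta\to\infty$. By (7), we can fix $\theta,\ell,m$, depending only on $\zeta$, such that for large $H$,
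$$Z<1/2+\zeta/2,\qquad Z'<2,\qquad Z'/Z<3 . \tag{10}$$
The game is well defined since $p\le1/10$. For $\epsilon\le1/2-\zeta$, Lemma C.2 and $(\ast\ast)$ force $\vartheta\ge\zeta/4$. By (9), $\phi$ is then bounded below by a constant depending on $\zeta$. Thus $n_{\rm tot}=\Omega_\zeta(N^2|A|H)$.

*Small losses.* For $\epsilon\le1/100$, take $m=\ell=1$ and $\theta=100\epsilon$. Then $u\le e^{-2\theta}$, and $q\in[1/20,1/2]$ for large $H$. Hence
$$1/2\le Z=1-q(1-u)\le1-\theta/25,\qquad Z'\le2 .$$
The game is again well defined. Lemma C.2, $(\ast\ast)$ and (9) give $\theta/100\ge\theta/25-4\theta\sqrt{1/H+\phi}$. So $\phi=\Omega(1)$, and $n_{\rm tot}=\Omega(N^2|A|H/\epsilon^2)$. Together with Appendix C.2, this proves the finite lower bounds in Theorem 3.

*Without conditional determinism.* Use the parameters of (10), with $M=1$ and all coordinates of $\sigma$ equal. Keep the history environment, but let $\alpha$ retain only the counter or the terminal state. The environments for $\sigma$ and $-\sigma$ now have the same abstraction and the same graph.

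By $(\ast)$ and Lemma C.2 with $K''=K'$, a shield that is sound in both has loss at least $1-Z>1/2-\zeta$ in the first. This holds whatever the learner knows about the abstraction, and completes Theorem 3.

*Without a horizon bound.* Use the same two games, with the signal visible again. Replace the termination coin by a chain of $r$ states for each counter value. Each state advances with probability $p_{\min}$, and otherwise jumps to a state that draws the next signal. Completing the chain leads to a state that draws the terminal outcome.

This simulates $H=p_{\min}^{-r}$ with $O_\zeta(r)$ states. The prices tend to positive constants as $H\to\infty$. Hence all nonzero probabilities are at least $p_{\min}$ once $p_{\min}$ is small enough.

Actions in the added states have no effect and are ignored by the return. The extra observations are independent of the signals. Every policy therefore induces a randomized policy of the original game, the same for both values of $\sigma$.

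It follows that no shield is $(1/2-\zeta)$-good for both games. Lemma C.1 with $|I|=1$ then requires $\phi\ge1$, so $n_{\rm tot}=\Omega_\zeta(p_{\min}^{-r})$. Taking $r=\Omega_\zeta(N)$ proves part 2 of Theorem 5. ∎

### C.5 Lower Bound in Theorem 4

Fix $\zeta>0$. By (7) and $p+\nu\kappa<1$, we can fix $u$, $m$ and $q<u^\nu<\bar q$ so that the payment game is well defined and $Z<\nu/(\nu+1)+\zeta$. Use $d-2$ signals. The game fits into $N$ states because $d\ll N$. All estimates below hold uniformly over live pairs and signals, with probability $1-o(1)$.

*Prior and posterior.* Draw the rows of $K$ independently from the symmetric Dirichlet distribution with parameter $k_0=\lceil\sqrt{\Lambda H}\rceil$. Then $\Lambda\ll k_0\ll H$. Chernoff bounds for gamma variables give $K(y)=(1+o(1))/d$. Nonzero terminal probabilities are $\Omega(1/H)$, so by (2) the game belongs to the class.

Chernoff bounds for the sample counts show that the posterior rows are independent Dirichlet vectors with integer parameters $k_y=(1+o(1))n/d$.

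*Two opposite posterior samples.* Given the data, draw independent standard normal variables $z_y$ for each row. Let $\Phi_{\rm N}$ be the normal distribution function. Let $g_y$ and $g_y'$ be the quantiles of $\operatorname{Gamma}(k_y)$ at levels $\Phi_{\rm N}(z_y)$ and $\Phi_{\rm N}(-z_y)$. Normalize $g$ and $g'$ to obtain the rows of $K$ and $K'$.

Each of $K,K'$ is an exact posterior sample. A learner that achieves loss $\epsilon$ therefore outputs a shield that is $\epsilon$-good for both with probability at least $1/2-o(1)$.

Gaussian tail bounds and $\Lambda\ll d$ give
$$\max_y|z_y|=O(\sqrt\Lambda),\qquad\sum_yz_y=o(d),\qquad\sum_yz_y^2=(1+o(1))d .$$
The $\Phi_{\rm N}(z)$-quantile of $\operatorname{Gamma}(k)$ is $k+\sqrt k\,(z+o(1+|z|))$, uniformly over any range $|z|=o(\sqrt k)$. For bounded $z$, this is the central limit theorem. For $1\ll|z|\ll\sqrt k$, it follows from the moderate deviation principle [23, Thm. 3.7.1], by which the standardized tails have logarithm $-(1+o(1))z^2/2$.

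Since $\Lambda\ll H$, this expansion applies and gives
$$g'_y/g_y-1=-\big(2z_y+o(1+|z_y|)\big)\sqrt{d/n}.$$
The mean of this expression under $K$ is $o(\sqrt{d/n})$, so normalization does not change the leading term. Hence $r=K'/K-1$ satisfies
$$\|r\|_\infty=o(1),\qquad\mathbb E_Kr=0,\qquad\mathbb E_Kr^2=(4+o(1))\,d/n . \tag{11}$$
Fix an outcome in which (11) holds and the shield is $\epsilon$-good for both kernels.

*The target.* The target uses one fixed waiting action and one fixed paying action. Let $L_t$ be the likelihood ratio of $K'$ to $K$ along its run. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which the run is live and $L_t\ge L_{\tau_j}/u$. Condition 1 of Lemma C.2 holds by construction.

For fixed $s>1$, (11) gives
$$(1-1/H)\,\mathbb E_K(1+r)^s=1+\frac{2s(s-1)/\rho-1+o(1)}H .$$
For large $d$, the process $(L_t/L_{\tau_j})^s\mathbf 1\{x_t\text{ live}\}$, started at $\tau_j$, is therefore a supermartingale if $s<\nu$ and a submartingale if $s>\nu$. Stopped at $\tau_{j+1}$, it is bounded. Its limit is $(1+o(1))u^{-s}$ if $\tau_{j+1}<\infty$, and zero otherwise.

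Optional stopping, with $s$ approaching $\nu$ from both sides, shows that the conditional probability of $\tau_{j+1}<\infty$ tends uniformly to $u^\nu$. Condition 2 thus holds for large $d$.

Lemma C.2 with $K''=K'$ and $(\ast\ast)$ now give $\epsilon\ge1-Z>1/(1+\nu)-\zeta$. Since $\zeta$ was arbitrary, this matches Appendix B.4 and proves Theorem 4. ∎
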